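# Direct and Inverse Theorems for Local $L^2$ Approximation by Arctangent Networks with Unrestricted Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ have some positive local Sobolev smoothness on an open subset of $\mathbb R^d$, $d\ge2$. We determine, up to an arbitrarily small loss in the exponent, the rate at which $f$ is approximated in $L^2$ on compact subsets by networks with one hidden layer of arctangent units and unrestricted weights. The rate is given by the Besov smoothness of the Radon transforms of the localizations of $f$. The same criterion holds for the activation $t_+^k$ up to the rate $n^{-(k+1)}$, and for the logistic and error functions when the weights are polynomially bounded. The main step is a Bernstein inequality for networks, proved with Chebyshev polynomials and ideals of finite codimension. It also shows that $n^{-r/d}$ is the exact order of arctangent approximation of the Chebyshev-weighted Sobolev classes for $2\le p\le\infty$, even on their radial members.

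## 1. Introduction

A feedforward network with $d$ inputs, one hidden layer of $n$ units and activation $\phi$ computes a function

$$g(x)=\sum_{i=1}^n c_i\,\phi(w_i\cdot x+b_i),\qquad x\in\mathbb R^d. \tag{1.1}$$

For continuous sigmoidal $\phi$ these functions are dense on compact sets [1]. Mhaskar [2] showed that smooth sigmoids approximate functions with $r$ derivatives at the rate $n^{-r/d}$. Wang, Yang and Jing [3] obtained this rate for the Chebyshev weight on $[-1,1]^d$, with the aim of relating the speed of approximation to the smoothness of the target. Recent versions with prescribed or random hidden layers are in [4, 5].

These are direct theorems. The converse question is which smoothness is forced by a given speed. Sobolev smoothness cannot be the answer, since a steep sigmoid is rough and costs one unit.

The known lower bounds do not settle this question. For Sobolev classes they give $n^{-r/(d-1)}$ for every activation [6, 7], and $(n\log n)^{-r/d}$ for the logistic and piecewise polynomial activations [8]. General classes are treated in [9] under bounds on the weights. These counting arguments do not identify the difficult functions. Bounds for radial functions, such as [10, 11], rest on the ridge structure and so count only the directions $w_i/|w_i|$.

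In one variable, rational and spline approximation are characterized by Besov spaces [12, 13]. In several variables, characterizing the approximation classes of (1.1) is a recognized problem [14]. The Radon transform is known to describe ReLU networks of bounded total weight [15], but this is a different constraint from the number of units.

In this paper we prove matching direct and inverse theorems for the exponent of local $L^2$ approximation (Theorem 3.3). They apply to each function of positive Sobolev smoothness. The weights are unrestricted for $\arctan t$ and $t_+^k$ (in the latter case for exponents up to $k+1$), and polynomially bounded for the logistic and error functions. We also obtain the exact order of the classes of [3] for the arctangent and $p\ge2$, with explicit radial extremal functions (Theorem 3.4).

The smoothness scale is a local form of the ridge spaces of Candès [16], and our direct theorem follows the Radon and cubature scheme of [8, 16, 17]. The main contribution is the inverse inequality, Theorem 3.1. Its starting point, that a rational function annihilates an ideal of finite codimension, is Kronecker's theorem as used in Peller's theory [12].

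## 2. Radon Transform and Chebyshev Polynomials

Throughout, $d\ge2$, and $S$ is the unit sphere of $\mathbb R^d$ with its probability measure $de$. Let $Rf(e,t)$ be the integral of $f$ over the hyperplane $e\cdot x=t$. Its Fourier transform in $t$ is $\hat f(\lambda e)$, and

$$\|f\|_2^2=c_d\int_S\int_{\mathbb R}|\lambda|^{d-1}|\hat f(\lambda e)|^2\,d\lambda\,de. \tag{2.1}$$

Fix a real even Schwartz function $\eta$ such that $\hat\eta\ge0$ is supported in $1/2\le|\lambda|\le2$ and $\sum_{j\in\mathbb Z}\hat\eta(2^{-j}\lambda)=1$ for $\lambda\neq0$. For $m>0$ and $\alpha\ge0$ put

$$W_mf(e,t)=m^{1/2}\int f(x)\,\eta\big(m(t-e\cdot x)\big)\,dx,$$

$$[f]_{m,\alpha}=\Big(m^d\int_S\int_{\mathbb R}|W_mf|^\tau\,dt\,de\Big)^{1/\tau},\qquad \frac1\tau=\alpha+\frac12. \tag{2.2}$$

The exponents $\tau$ and $\alpha$ are always related in this way. Plancherel's theorem gives

$$[f]_{m,0}^2\asymp\int\hat\eta(|\xi|/m)^2\,|\hat f(\xi)|^2\,d\xi. \tag{2.3}$$

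If $f$ is supported in $|x|\le\rho$, then for every $A$,

$$|W_mf(e,t)|\le C_A\,m^{1/2}\big(1+m(|t|-\rho)_+\big)^{-A}\|f\|_1. \tag{2.4}$$

For an open set $\Omega$ we consider the class

$$\mathcal R^\alpha(\Omega)=\Big\{f\in L^2_{\rm loc}(\Omega):\ \sup_{m\ge1}\,[\chi f]_{m,\alpha}<\infty\ \text{ for all }\chi\in C_c^\infty(\Omega)\Big\}. \tag{2.5}$$

The condition says that $R(\chi f)$ has Besov smoothness $\alpha d+(d-1)/2$ in the variable $t$, measured in $L^\tau(S\times\mathbb R)$.

We use the Helgason–Ludwig range theorem [18, Theorem II.4.2]. Suppose that $H\in C^\infty(S\times\mathbb R)$ satisfies $H(-e,-t)=H(e,t)$ and vanishes for $|t|\ge\rho$. Suppose also that $\int t^jH(e,t)\,dt$ is a homogeneous polynomial of degree $j$ in $e$ for each $j$. Then $H=Rh$ for a smooth $h$ supported in $|x|\le\rho$.

### 2.1. Chebyshev Test Functions

Let $Z=\mathbb T\times S$, with points $z=(\theta,e)$, probability measure $dz$ and geodesic distance $|z-z'|$. Let $\mathcal P$ be the algebra of finite sums

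$$u(\theta,e)=\sum_{k\in\mathbb Z}p_k(e)\exp(ik\theta),$$

where the $p_k$ are complex polynomials restricted to $S$. We define two subspaces:

- $U_m$ consists of the sums with $m/20\le k\le20m$ and $\deg p_k\le m/40$.
- $U_m'$ consists of the sums with $m/10\le k\le10m$ and $\deg p_k\le m/100$.

Fix an integer $N\ge0$ and put $M=N+d+1$. With $T_k(\cos\theta)=\cos k\theta$, define

$$H_u(e,t)=\partial_t^N\Big[(1-t^2)_+^{M-1/2}\sum_kp_k(e)T_k(t)\Big],\qquad u\in U_m. \tag{2.6}$$

**Lemma 2.1.** *The following hold for all large $m$.*

*(i) There is a linear map $u\mapsto h_u$ from $U_m$ into $L^2$ of the unit ball such that, for every $e$,*

$$Rh_u(e,t)=\tfrac12\big(H_u(e,t)+H_u(-e,-t)\big),\qquad \|h_u\|_2\le Cm^{N+(d-1)/2}\|u\|_{L^2(Z)}. \tag{2.7}$$

*(ii) Let $\chi$ be smooth and supported in $|x|\le10^{-4}$. For $e_0\in S$ and $|t_0|\le1/8$ put $h(x)=\chi(x)\,m^{1/2}\eta(m(t_0-e_0\cdot x))$. There is $u\in U_m'$ such that, for every $A$,*

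$$\|h-h_u\|_2\le C_Am^{-A},\qquad |u(z)|\le C_Am^{1/2-N}\sum_{i=1}^4(1+m|z-z_i|)^{-A}. \tag{2.8}$$

*The points $z_i$ are $(\pm\arccos t_0,\,e_0)$ and $(\pm\arccos(-t_0),\,-e_0)$. The constants do not depend on $m,e_0,t_0$.*

*Proof.* (i) By the orthogonality of the Chebyshev polynomials, the $k$th term of (2.6) contributes to $\int t^jH_u\,dt$ only if $k\le j+2M$. In that case $\deg p_k\le m/40\le k-2M\le j$. So the $j$th moment of the symmetrized function in (2.7) is a polynomial of degree at most $j$ with the parity of $j$. On $S$ it is therefore a homogeneous polynomial of degree $j$.

Under $t=\cos\theta$, the weight in (2.6) is $\sin^{2M-1}\theta$. Each derivative $\partial_t=-(\sin\theta)^{-1}\partial_\theta$ removes at most two powers of $\sin\theta$. Hence

$$\|\partial_t^lH_u\|_{L^2(S\times\mathbb R)}\le Cm^{N+l}\|u\|_2,\qquad 0\le l\le d.$$

Mollify the symmetrized function in $t$ with an even kernel. This preserves the moment conditions. Apply the range theorem and pass to the limit by (2.1). The norm bound follows by interpolating between $l=0$ and $l=d$.

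(ii) We first show that

$$|Rh(e,t)|\le C_Am^{1/2}\sum_\pm\big(1+m|e\mp e_0|+m|t\mp t_0|\big)^{-A}. \tag{2.9}$$

By evenness we may assume $e_0=e\cos\delta+e'\sin\delta$, with a unit vector $e'\perp e$ and $0\le\delta\le\pi/2$. The function $\eta$ has Schwartz primitives of all orders. Integration by parts along $e'$ therefore gives $|Rh|\le C_Am^{1/2}(1+m\delta)^{-A}$, which suffices if $|t-t_0|\le2\delta$. Otherwise $|t_0-e_0\cdot x|\ge|t-t_0|/2$ on the domain of integration, and the decay of $\eta$ gives (2.9).

Call a function of $(e,t)$ *negligible* if its $H^d(\mathbb R)$ norm in $t$ is $O(m^{-A})$ for every $A$, uniformly in $e,e_0,t_0$. Choose a smooth $\varrho_1$ supported in $[1/4,4]$ and equal to $1$ on $[1/3,3]$. Put

$$v(e,t)=\frac1{2\pi}\int(i\lambda)^{-N}\varrho_1(|\lambda|/m)\,\hat h(\lambda e)\exp(i\lambda t)\,d\lambda. \tag{2.10}$$

The transform $\hat h$ is the convolution of $\hat\chi$ with a measure of mass $O(m^{1/2})$ carried by $m/2\le|\xi|\le2m$. Hence $Rh-\partial_t^Nv$ is negligible.

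The function $v$ is a convolution of $Rh$ in $t$ at scale $1/m$. So $\partial_t^lv$ obeys (2.9) with the extra factor $m^{l-N}$. Choose $\vartheta\in C_c^\infty(-1/2,1/2)$ equal to $1$ on $[-1/4,1/4]$. Then $Rh-\partial_t^N(\vartheta v)$ is also negligible.

Now expand

$$V(\theta,e)=\frac{\vartheta(\cos\theta)\,v(e,\cos\theta)}{|\sin\theta|^{2M-1}}=\sum_{k\ge0}V_k(e)\cos k\theta.$$

Insert (2.10) into the integral for $V_k$. The phases are $\lambda\cos\theta\pm k\theta$, and $\sqrt3\,m/8\le|\lambda\sin\theta|\le4m$ on the support. Integration by parts gives

$$|V_k|\le C_A(m+k)^{-A}\qquad\text{for }k\notin[m/5,5m]. \tag{2.11}$$

Choose a smooth $\varrho_2$ supported in $[1/10,10]$ and equal to $1$ on $[1/5,5]$. Put $u_0=\sum_k\varrho_2(k/m)V_k(e)\exp(ik\theta)$. This is a convolution of $V$ in $\theta$ with a kernel bounded by $C_Am(1+m|\theta|)^{-A}$. Thus $u_0$ satisfies the pointwise bound in (2.8).

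Finally, in $\hat h(\lambda e)=\int h(x)\exp(-i\lambda e\cdot x)\,dx$, replace the exponential by its Taylor polynomial of degree $\lfloor m/100\rfloor$. Since $|\lambda e\cdot x|\le4\cdot10^{-4}m$, the error is exponentially small in $m$. This turns $u_0$ into an element $u\in U_m'$ with the same pointwise bound. By (2.11), $Rh-H_u$ is negligible. Since $Rh$ is even, (2.1) gives the first bound in (2.8). ∎

### 2.2. Functionals That Vanish on an Ideal

**Theorem 2.2.** *For each $\alpha>0$ there are $A$ and $C$, depending only on $\alpha$ and $d$, such that the following holds for $m\ge C$. Let $I\subset\mathcal P$ be an ideal of codimension at most $n$. Let $\Lambda$ be a linear functional on $U_m$ that vanishes on $I\cap U_m$ and satisfies $|\Lambda(u)|\le\|u\|_2$. Then there is a function $\Theta\ge0$ on $Z$ with*

$$\Big(m^d\int_Z\Theta^\tau\,dz\Big)^{1/\tau}\le Cn^\alpha \tag{2.12}$$

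*such that, for every $u\in U_m'$ and all finitely many points $z_i$,*

$$|u(z)|\le m^{d/2}\sum_i(1+m|z-z_i|)^{-A}\ \text{ on }Z\quad\Longrightarrow\quad|\Lambda(u)|\le\sum_i\Theta(z_i). \tag{2.13}$$

*Proof.* Put

$$\ell=\lceil\alpha\rceil,\qquad A=(d+1)(\ell+1)+d,\qquad \nu=\Big\lfloor\frac{m}{100(2\ell+2)}\Big\rfloor,$$

and $w(y,z)=(1+m|y-z|)^{-d-1}$. Let $\Pi\subset\mathcal P$ consist of the sums with $|k|\le\nu$ and $\deg p_k\le\nu$. The space $\Pi$ is invariant under the transitive action of $\mathbb T\times SO(d)$. So the squared moduli of an orthonormal basis add up to the constant $\dim\Pi\le Cm^d$.

Take $\mu=\lfloor\nu/A\rfloor$ and $\kappa(s)=\big(\sin(\mu s/2)/(\mu\sin(s/2))\big)^{2A}$. For $y=(\theta',e')$ define the Jackson kernel

$$J_y(z)=\kappa(\theta-\theta')\,\kappa(\arccos e\cdot e').$$

It belongs to $\Pi$ and satisfies $0\le J_y(z)\le C(1+m|y-z|)^{-A}$. Also $J_y(z)\ge c$ for $|y-z|\le1/m$. Therefore $\int J_y(z)^{2\ell+2}dy$ is a constant $c_m\ge cm^{-d}$.

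Let $\varphi_1,\varphi_2,\dots$ be an orthonormal basis of the orthogonal complement of $I\cap\Pi$ in $\Pi$. It has at most $n$ members. Set

$$L_y=\sum_j\langle J_y,\varphi_j\rangle\varphi_j,\qquad D=\sum_j|\varphi_j|^2,\qquad\Gamma(y)=\int w(y,z)D(z)\,dz.$$

Then $J_y-L_y\in I$. From $D\le Cm^d$, $\int D\le n$ and the triangle inequality we get

$$\Gamma\le C,\qquad m^d\int\Gamma\le Cn,\qquad\Gamma(y)\le\Gamma(z)/w(y,z). \tag{2.14}$$

The Cauchy–Schwarz inequality and $\|J_y\|_1\le Cm^{-d}$ give

$$\|L_y\|_\infty^2\le Cm^d\|L_y\|_2^2\le Cm^d\|J_y\|_1\int J_yD\le C\,\Gamma(y). \tag{2.15}$$

For fixed $z$, the function $y\mapsto L_y(z)$ is the image of $\sum_j\varphi_j(z)\overline{\varphi_j}$ under the integral operator with kernel $J$. That operator has $L^2$ norm at most $Cm^{-d}$. Hence

$$\int|L_y(z)|^2dy\le Cm^{-2d}D(z)\le Cm^{-d}. \tag{2.16}$$

Write $\Lambda(u)=\int uG$ with $\|G\|_2\le1$, and put $b(y)=\|GL_y\|_2$. By (2.16), $m^d\int b^2\le C$.

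Now let $u$ satisfy the hypothesis of (2.13). The products $uJ_y^{2\ell+2}$ and $uJ_yL_y^{2\ell+1}$ both lie in $U_m$. Because $I$ is an ideal, their difference lies in $I$. Therefore

$$\Lambda(u)=c_m^{-1}\int\Lambda\big(uJ_y^{2\ell+2}\big)\,dy=c_m^{-1}\int\Lambda\big(uJ_yL_y^{2\ell+1}\big)\,dy.$$

The choice of $A$ gives $\|uJ_y\|_2\le C\sum_iw(y,z_i)^{\ell+1}$. Using (2.15) and then (2.14), we obtain

$$|\Lambda(u)|\le Cm^d\int\|uJ_y\|_2\,\Gamma(y)^\ell\,b(y)\,dy\le C\sum_i\Gamma(z_i)^\ell B(z_i),$$

where $B(z)=m^d\int w(y,z)b(y)\,dy$. Schur's test gives $m^d\int B^2\le C$.

Take $\Theta=C\Gamma^\ell B$. Since $\ell\ge\alpha$ and $\Gamma\le C$, Hölder's inequality yields

$$\Big(m^d\int\Theta^\tau\Big)^{1/\tau}\le C\Big(m^d\int\Gamma^{\ell/\alpha}\Big)^{\alpha}\Big(m^d\int B^2\Big)^{1/2}\le Cn^\alpha.\qquad∎$$

The two hypotheses on $I$ play different roles. Its codimension makes $L_y$ small outside about $n$ cells of diameter $1/m$. Its closure under multiplication lets us raise this smallness to any power, which is why every $\alpha$ is reached.

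## 3. Approximation by Feedforward Neural Networks

Let $F_n(\phi)$ be the set of functions (1.1) with arbitrary real parameters. The activation $\phi$ is a locally bounded Borel function. We use one assumption for the inverse theorem and another for the direct theorem.

**(1)** There are an integer $N\ge0$ and polynomials $q\ne0$ and $P$ such that $q\,\phi^{(N)}=P$ in the sense of distributions.

**(2)** There is $\beta>0$ with the following property. For every real Schwartz function $v$ with spectrum in $1/4\le|\lambda|\le3$, there are univariate networks $v_l$ with at most $l$ units and parameters bounded by $Cl^C$ such that

$$\|(1+|t|)(v-v_l)\|_{L^2(\mathbb R)}\le Cl^{-\beta}.$$

The arctangent satisfies (1), since $(1+t^2)\phi'=1$. So does $t_+^k$ for each integer $k\ge0$, since $t\phi^{(k+1)}=0$.

The arctangent, logistic and error functions satisfy (2) for every $\beta$. To see this, write $\Delta\phi(t)=\phi(t+1)-\phi(t)$ and put $\psi=\Delta\phi$. This function and all its derivatives are $O(t^{-2})$. Its Fourier transform is smooth and nonzero on $1/4\le|\lambda|\le3$. Hence $v=\int b(s)\psi(\cdot-s)\,ds$ with $b$ a real Schwartz function. The integrand is a Schwartz function of $s$ with values in the weighted space in (2). The trapezoidal rule with step $l^{-1/2}$ and about $l/2$ nodes therefore converges faster than every power of $l$.

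The activation $t_+^k$ satisfies (2) for every $\beta<k+1$. Cut $v$ off smoothly at $|t|=l^\delta$, with $\delta$ small, and use spline quasi-interpolation of degree $k$ with mesh of order $l^{\delta-1}$.

**Theorem 3.1 (Bernstein inequality).** *Let $\phi$ satisfy (1), and let $\chi\in C_c^\infty(\Omega)$. There is a compact set $K\subset\Omega$ such that, for every $\alpha>0$,*

$$\sup_{m>0}\,[\chi g]_{m,\alpha}\le C\,n^\alpha\,\|g\|_{L^2(K)}\qquad\text{for all }n\ge1,\ g\in F_n(\phi). \tag{3.1}$$

*The constant $C$ is independent of $n$ and of all parameters of $g$.*

*Proof.* After a finite partition of unity, translations and dilations, we may assume that $K$ is the closed unit ball and that $\chi$ is supported in $|x|\le10^{-4}$. Normalize $\|g\|_{L^2(K)}=1$. The estimate (2.4) handles bounded $m$, and it handles the region $|t|>1/8$ for large $m$. It remains to treat large $m$ and $|t|\le1/8$.

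Define $\Lambda(u)=\int gh_u$ for $u\in U_m$, with $N$ as in (1). Constant units contribute nothing, since $\int H_u\,dt=0$. Write the other units as $\phi(a_ie_i\cdot x+b_i)$ with $a_i>0$ and $e_i\in S$.

Let $I$ be the set of $u\in\mathcal P$ such that, for every $i$ and both signs, the trigonometric polynomial $u(\cdot,\pm e_i)$ is divisible by $q(\pm a_i\cos\theta+b_i)$. This is an ideal of codimension at most $4n\deg q$.

We claim that $\Lambda$ vanishes on $I\cap U_m$. By (2.7), it suffices to show that

$$\int\phi(at+b)\,H_u(e,t)\,dt=0 \tag{3.2}$$

whenever $a\neq0$ and $u(\theta,e)=q(a\cos\theta+b)\sum_k\gamma_k\exp(ik\theta)$. Comparing lowest frequencies shows that $\gamma_k=0$ for $k<m/20$. Taking even parts in $\theta$ gives

$$\sum_kp_k(e)T_k(t)=q(at+b)\sum_k\gamma_kT_k(t).$$

The distribution $\phi^{(N)}$ has order at most $N$, so (1) may be tested on compactly supported $C^N$ functions. The left side of (3.2) therefore equals

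$$(-a)^N\int_{-1}^1P(at+b)(1-t^2)^M\sum_k\gamma_kT_k(t)\,\frac{dt}{\sqrt{1-t^2}}.$$

This is zero by Chebyshev orthogonality once $m/20>\deg P+2M$. The claim follows.

By (2.7), Theorem 2.2 applies to $C^{-1}m^{-N-(d-1)/2}\Lambda$. Let $\Theta$ be the resulting function. For $|t_0|\le1/8$ take $h$ and $u$ from Lemma 2.1(ii). Then $W_m(\chi g)(e_0,t_0)=\int gh$. By (2.8), the function $C^{-1}m^{N+(d-1)/2}u$ satisfies the hypothesis of (2.13). The powers of $m$ cancel, and

$$|W_m(\chi g)(e_0,t_0)|\le C\sum_{i=1}^4\Theta(z_i)+Cm^{-d/\tau}.$$

Each map $(e_0,t_0)\mapsto z_i$ is injective, with Jacobian bounded above and below. So (2.12) gives (3.1). ∎

The coefficients $c_i$ never enter the ideal $I$. The inequality therefore covers networks whose outer weights are huge and nearly cancel, including the finite differences used in [2, 3].

**Theorem 3.2 (Direct theorem).** *Let $\phi$ satisfy (2), and let $0<\alpha<\beta$. Suppose that $f\in H^\varepsilon(\mathbb R^d)$ for some $\varepsilon>0$, that $f$ has compact support, and that $\sup_{m\ge1}[f]_{m,\alpha}<\infty$. For every compact $K$ there are $g_n\in F_n(\phi)$, with parameters bounded by $Cn^C$, such that*

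$$\|f-g_n\|_{L^2(K)}\le Cn^{-\alpha}(\log n)^C,\qquad n\ge2. \tag{3.3}$$

*Proof.* Define $f_m$ by $\hat f_m=\hat\eta(|\xi|/m)\hat f$. Since $f\in H^\varepsilon$ and $\hat f$ is bounded, $f$ is within $O(n^{-\alpha})$ in $L^2$ of $\sum_{|j|\le C\log n}f_{2^j}$. It suffices to approximate each of these $f_m$ with $O(n\log n)$ units and error $n^{-\alpha}(\log n)^{O(1)}$. Let the ball $|x|\le\rho$ contain $K$ and the support of $f$.

Choose a real even Schwartz function $\zeta$ with spectrum in $1/4\le|\lambda|\le3$, such that $\hat\zeta$ is a suitable constant multiple of $|\lambda|^{d-1}$ on the support of $\hat\eta$. Fourier inversion in polar coordinates gives $f_m(x)=\int_S\Phi_x(e)\,de$, where

$$\begin{aligned}\Phi_x(e)&=m^{d+1/2}\int W_mf(e,t)\,\zeta\big(m(e\cdot x-t)\big)\,dt\\&=c\iint|\lambda|^{d-1}\hat\eta(\lambda/m)\,f(y)\exp\big(i\lambda e\cdot(x-y)\big)\,dy\,d\lambda.\end{aligned} \tag{3.4}$$

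Put $L=\lceil\log^2n\rceil$ and $\mu=L\max(m,1)$. For $x\in K$, Taylor expansion of the exponential shows that $\Phi_x$ is within $Cm^d2^{-\mu}=O(n^{-\alpha})$ of a polynomial of degree $C\mu$.

By [19, Theorem 6.3.3], there is a cubature formula on $S$, exact in that degree, with $(c/\mu)$-separated nodes $e_i$ and weights $0<\omega_i\le C\mu^{1-d}$. Every rotation of it has the same properties.

The $t$-integrand in (3.4) has spectrum in $[-5m,5m]$, and $5<2\pi$. By Poisson summation, the trapezoidal rule with nodes $(k+s)/m$ is exact for every $s\in[0,1]$. Thus, on $K$,

$$f_m(x)=\sum_{i,k}c_{ik}\,m^{1/2}\zeta(me_i\cdot x-k-s)+O(n^{-\alpha}),\qquad c_{ik}=\omega_im^{d-1}W_mf\Big(e_i,\frac{k+s}m\Big). \tag{3.5}$$

Averaging over the rotation and over $s$, we can arrange that

$$\sum_{i,k}|c_{ik}|^\tau\le C\mu^{d-1}m\iint|W_mf|^\tau\le CL^{d-1}. \tag{3.6}$$

The last step uses the hypothesis for $m\ge1$, and (2.4) for $m<1$. By (2.4) we may also discard the terms with $|k|>m\rho+n+1$.

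Write $\zeta=\Delta^dv$, where $v$ is real and Schwartz with the same spectrum as $\zeta$. Order the terms of (3.5) by decreasing $|c_{ik}|$. By (3.6), the $\nu$th coefficient is at most $CL^C\nu^{-\alpha-1/2}$. In the $\nu$th term replace $v$ by $v_{\lfloor n/\nu\rfloor}$ if $\nu\le n$, and by $0$ otherwise. This gives a network with $O(n\log n)$ units and polynomially bounded parameters.

The error introduced has the form

$$E(x)=\sum_im^{1/2}(\Delta^dr_i)(me_i\cdot x),\qquad r_i=\sum_kc_{ik}\,r_{ik}(\cdot-k-s),$$

where $r_{ik}$ is $v$ minus its replacement. Since $\sum_k(1+|t-k|)^{-2}\le C$, the Cauchy–Schwarz inequality gives

$$\sum_i\|r_i\|_2^2\le C\sum_{i,k}c_{ik}^2\|(1+|t|)r_{ik}\|_2^2\le CL^C\sum_{\nu\ge1}\nu^{-2\alpha-1}\min(1,\nu/n)^{2\beta}\le CL^Cn^{-2\alpha}. \tag{3.7}$$

It remains to add up the directions. Define a measure $\sigma$ on $\mathbb R^d$ by

$$\int F\,d\sigma=\sum_i\int F(\lambda e_i)\,|\exp(i\lambda/m)-1|^{2d}\,d\lambda.$$

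A unit ball centered at $\xi$ meets at most $C(1+\mu/(1+|\xi|))^{d-1}$ of these lines. On that ball the density is at most $C\min(1,(1+|\xi|)/m)^{d-1}$. So every unit ball has measure at most $CL^{d-1}$.

If $h$ is supported in $K$, then $|\hat h|^2\le C|\hat h|^2*|\hat\chi|$ for a fixed cutoff $\chi$ equal to $1$ on $K$. Hence $\int|\hat h|^2d\sigma\le CL^{d-1}\|h\|_2^2$. Plancherel's theorem along each line now yields

$$\Big|\int Eh\Big|\le C\Big(\sum_i\|r_i\|_2^2\Big)^{1/2}\Big(\int|\hat h|^2d\sigma\Big)^{1/2}\le CL^Cn^{-\alpha}\|h\|_2.\qquad∎$$

We can now combine the two theorems. Say that $f$ has *local order $\alpha$ for $\phi$* if, for every compact $K\subset\Omega$ and every $\alpha'<\alpha$, there are $g_n\in F_n(\phi)$ with $\|f-g_n\|_{L^2(K)}=O(n^{-\alpha'})$. We add *with polynomial weights* if the parameters of $g_n$ can be bounded by $Cn^C$, where $C$ may depend on $f$, $K$ and $\alpha'$.

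**Theorem 3.3.** *Let $\Omega\subset\mathbb R^d$ be open, let $f\in H^\varepsilon_{\rm loc}(\Omega)$ for some $\varepsilon>0$, and let $\alpha>0$. Let $k\ge0$ be an integer with $k+1\ge\alpha$, and let $\phi_0$ be the arctangent, logistic or error function. The following are equivalent.*

*(a) $f\in\mathcal R^{\alpha'}(\Omega)$ for every $0<\alpha'<\alpha$.*

*(b) $f$ has local order $\alpha$ for the arctangent.*

*(c) $f$ has local order $\alpha$ for $t_+^k$.*

*(d) $f$ has local order $\alpha$ for $\phi_0$ with polynomial weights.*

*Moreover, for every $f\in L^2_{\rm loc}(\Omega)$, local order $\alpha$ for any activation satisfying (1) implies (a).*

*Proof.* Assume (a). Given $K$, choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $K$, and apply Theorem 3.2 to $\chi f$. This gives (b), (c) and (d).

Next let $f$ have local order $\alpha$ for some $\phi$ satisfying (1). Given $\chi$, take $K$ from Theorem 3.1, and let $\alpha'<\alpha''<\alpha$. Choose $g_j\in F_{2^j}(\phi)$ with $\|f-g_j\|_{L^2(K)}\le C2^{-j\alpha''}$. Since $g_j-g_{j-1}\in F_{2^{j+1}}(\phi)$, we have

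$$[\chi(g_j-g_{j-1})]_{m,\alpha'}\le C2^{-j(\alpha''-\alpha')}$$

uniformly in $m$. A fixed positive power of $[\,\cdot\,]_{m,\alpha'}$ is subadditive, and $W_m(\chi g_j)\to W_m(\chi f)$ pointwise. Summation and Fatou's lemma give (a). This proves the last assertion, and with it (b)⇒(a) and (c)⇒(a).

Finally assume (d). For an integer $s\ge1$, make $\phi_0$ constant on each side of $|t|\le l^{1/(s+1)}$ by a smooth cutoff, and apply spline quasi-interpolation of degree $s$. This approximates $\phi_0$ uniformly on $\mathbb R$, within $O(l^{-s})$, by a $t_+^s$ network with $O(l)$ units.

Take $l=\lceil n^\delta\rceil$ and make this substitution in each unit of $g_n$. We obtain a $t_+^s$ network with $O(n^{1+\delta})$ units, at the cost of an error $O(n^{C+1-\delta s})$. For large $s$ this is $O(n^{-\alpha})$. The set $K$ in Theorem 3.1 does not depend on the activation, so the preceding argument applies to $t_+^s$. Letting $\delta\to0$ gives (a). ∎

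The theorem has two consequences for functions of positive smoothness. First, their exponent of local approximation can be computed from a linear transform, without any optimization over networks. Second, superpolynomial weights never improve this exponent for the arctangent.

We return to the classes of [3]. On $[-1,1]^d$ let $\omega(x)=\prod_i(1-x_i^2)^{-1/2}$. Let $\|\cdot\|_{p,\omega}$ be the norm of $L^p(\omega\,dx)$, and put

$$\Psi^{r,d}_{p,\omega}=\{f:\ \|\partial^\lambda f\|_{p,\omega}\le1\text{ for all multi-indices }|\lambda|\le r\}.$$

Let $\Psi^{r,d,\rm rad}_{p,\omega}$ be the set of its radial members. Write $\operatorname{dist}(\Psi,F_n)=\sup_{f\in\Psi}\inf_{g\in F_n}\|f-g\|_{p,\omega}$.

**Theorem 3.4.** *Let $r\ge1$ be an integer, let $2\le p\le\infty$, and let $\phi=\arctan$. Then*

$$c\,n^{-r/d}\le\operatorname{dist}\big(\Psi^{r,d,\rm rad}_{p,\omega},F_n(\phi)\big)\le\operatorname{dist}\big(\Psi^{r,d}_{p,\omega},F_n(\phi)\big)\le C\,n^{-r/d}. \tag{3.8}$$

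*The lower bound holds for every $\phi$ satisfying (1).*

*Proof.* The upper bound is the argument of [2, 3]. Polynomials of coordinate degree $m$ approximate the class within $Cm^{-r}$ [3, Theorem 2.1]. There is a point at which no derivative of the arctangent vanishes. Finite differences in the inner weights at that point place these polynomials in the uniform closure of $F_{(m+1)^d}$.

For the lower bound, fix a nonzero real radial $\chi_0\in C_c^\infty(|x|<1/2)$ and put

$$f(x)=\chi_0(x)\cos(m|x|^2).$$

Then $cm^{-r}f\in\Psi^{r,d,\rm rad}_{p,\omega}$. Since $\omega\ge1$ and $p\ge2$, it suffices to show that $f$ has distance at least $c$ from $F_n$ in $L^2([-1,1]^d)$ when $m^d=C_1n$, for a large constant $C_1$.

The Fresnel formula gives, for a Schwartz function $a$ on $\mathbb R^l$,

$$\Big|\int_{\mathbb R^l}a(y)\exp(\pm im|y|^2-i\xi\cdot y)\,dy\Big|\le Cm^{-l/2}\|\hat a\|_1.$$

Applying it on $\mathbb R^d$ and on hyperplanes, we obtain $|\hat f|\le Cm^{-d/2}$ and $|Rf|\le Cm^{-(d-1)/2}$.

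For large $m$ we also have $\|f\|_2\asymp1$ and $\|\nabla f\|_2\le Cm$. So half of the energy of $f$ lies in a shell $cm\le|\xi|\le Cm$. By (2.3), there is a dyadic $m'\asymp m$ with $[f]_{m',0}^2\ge c_0>0$. The bound on $Rf$ gives $|W_{m'}f|\le Cm^{-d/2}$.

Let $g\in F_n$ and suppose that $\delta=\|f-g\|_{L^2([-1,1]^d)}\le1$. Choose $\chi\in C_c^\infty((-1,1)^d)$ equal to $1$ on the support of $\chi_0$. Then $f=\chi g+\chi(f-g)$. Theorem 3.1 with $\alpha=1/2$, that is $\tau=1$, gives

$$c_0\le\|W_{m'}f\|_\infty\,[\chi g]_{m',1/2}+[f]_{m',0}\,[\chi(f-g)]_{m',0}\le C(n/m^d)^{1/2}+C\delta.$$

For $C_1$ large this forces $\delta\ge c$. ∎

The lower bound has no logarithmic loss, and it is attained on explicit functions. It also shows that these networks gain nothing in order from radial symmetry, although a radial function is described by a single function of one variable.

## 4. Conclusion

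For functions of positive Sobolev smoothness, the exponent of local $L^2$ approximation by arctangent networks with unrestricted weights is determined by the Besov smoothness of the localized Radon transforms. The same holds for $t_+^k$ networks up to the exponent $k+1$. The underlying Bernstein inequality also shows that the Chebyshev-weighted rate $n^{-r/d}$ is exact for the arctangent when $p\ge2$.

The characterization determines exponents on compact subsets. It does not describe logarithmic factors or behavior at the boundary. For the logistic and error functions our inverse theorem requires polynomially bounded weights, since they do not satisfy (1), and we do not know whether this restriction can be removed.
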